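# The Optimal Misclustering Rate in Partial Correlation Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partial correlation network model, a hidden degree-corrected stochastic block model with $n$ vertices and degrees of order $d$ determines the concentration matrix of a Gaussian vector that is observed $T$ times. Brownlees, Guðmundsson and Lugosi showed that their Blockbuster algorithm misclusters a fraction $O(n/T+\log n/d)$ of the vertices. We show that, under their conditions, the error can be made exponentially small in $T/n$. We also determine the best possible exponent, constant included, when $T=O(d^2)$ and the block matrix is irreducible, or when the expected degrees are equal. A polynomial-time refinement of Blockbuster attains this exponent without knowing the parameter values.

**Keywords:** Partial Correlation Networks, Community Detection, Error Exponents, Exact Recovery

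**JEL:** C38, C55

## 1 Introduction

Communities often have to be inferred from data generated on a network that is itself unobserved. Brownlees, Guðmundsson, and Lugosi (2016), henceforth BGL, formalise this problem with a Gaussian graphical model on a latent block model. Their Blockbuster algorithm clusters the rows of the leading eigenvectors of the sample covariance matrix. Their Theorem 1 bounds its misclustered fraction by $O(n/T+\log n/d)$, and leaves open how small the error can be.

In this work we answer that question. The optimal expected error is $\exp\{-(1+o(1))\mathcal I\}$ for an explicit exponent $\mathcal I$, in models with any fixed number of communities and unknown degree weights. For two equal communities with edge probabilities $(1\pm\lambda)d/n$,

$$\mathcal I=\frac{\lambda^2}{2}\left[\frac{\alpha^2T}{(1-\alpha\lambda)\,n}+\frac{d^2}{n}\Big(e^{\mu^2}-1-\mu^2\Big)\right],\qquad \mu=\frac{\alpha\sqrt T}{d}, \tag{1}$$

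where $\alpha\in(0,1)$ measures network dependence. The first term comes from the low-rank part of the covariance matrix, which is what Blockbuster uses. The second is the combined evidence of many edges, each too faint to be identified. It can dominate: for $d=\sqrt n$ the error is doubly exponentially small in $T/n$.

Two extensions complete the picture. Iterating the clustering step gives an error of $e^{-cT/n}$ under the conditions of BGL alone. Moreover, exact recovery is possible under those conditions as soon as $T\ge Cd^2\log\log n$.

Three lines of research are relevant. The first concerns latent block models. Polynomial error bounds appear in BGL and its 2022 journal version, and for other dynamics in Schaub, Segarra, and Tsitsiklis (2020) and Guðmundsson and Brownlees (2021). Martin *et al.* (2026) obtain exact recovery in network autoregressions when $T\gtrsim n^2\log^2n$, and Ye (2020) finds a sharp exact recovery threshold for Ising samples at logarithmic degree. The second line concerns variables with an exact block structure and no random graph, where the requirements for exact recovery are known up to constants (Berthet, Rigollet, and Srivastava, 2019; Bunea *et al.*, 2020). The third gives optimal exponents for observed networks (Zhang and Zhou, 2016; Gao *et al.*, 2017, 2018; Xu, Jog, and Loh, 2020). From it we borrow the reduction to a single-vertex test and the idea of leave-one-out refinement. Our score builds on the sparse mixture statistic of Ingster (1997). We know of no earlier optimal exponent for the model of BGL.

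Section 2 contains the model, the algorithm and the main theorem. Section 3 gives the extensions and Section 4 concludes. Proofs are in Appendix A and the results we quote are in Appendix B.

## 2 Methodology

### 2.1 The Model

Vertex $i$ has a *type* $x_i=(z_i,\theta_i)$, made of a community $z_i\in\{1,\dots,k\}$ and a weight $\theta_i>0$. The graph $\mathcal G$ has no loops, and its edges appear independently with probabilities

$$\rho\, b(x_i,x_j)\le1,\qquad b(x_i,x_j)=\theta_i\theta_jB_{z_iz_j}.$$

Put $d=n\rho$. Let $A$ and $D$ be the adjacency and degree matrices, and let $N=D^{-1/2}AD^{-1/2}$, with zero rows at isolated vertices. Given $\mathcal G$, we observe $T$ independent centred Gaussian vectors with concentration matrix

$$\Sigma^{-1}=\frac{I+\phi(I-N)}{\sigma^2}=\frac{1+\phi}{\sigma^2}(I-\alpha N),\qquad \alpha=\frac{\phi}{1+\phi}.$$

Neither the graph nor the types are observed. Our procedures are scale invariant, so we set $\Sigma=(I-\alpha N)^{-1}$. The sample covariance matrix is $\widehat\Sigma$.

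**Assumption 1.** *The number $k\ge2$, the parameter $\phi>0$ and the positive definite matrix $B$ with non-negative entries are fixed. The weights lie in a fixed compact subset of $(0,\infty)$ and every community has size of order $n$. Furthermore, $\log n/d\to0$ and $n/T\to0$.*

These are the conditions of Theorem 1 of BGL, with the regularity of weights and community sizes used in its proof made explicit. To speak of an optimal constant we also need a distribution of types.

**Assumption 2.** *The types are drawn independently from a fixed distribution $\nu$ that charges every community and has compact support $\mathcal X$.*

Under Assumption 2, let $\kappa(x)=\int b(x,w)\,\nu(dw)$, and rescale $\rho$ and $B$ so that $\int\kappa\,d\nu=1$. Define

$$a_x(w)=a(x,w)=\frac{b(x,w)}{\sqrt{\kappa(x)\kappa(w)}},\qquad \mu_{xw}=\frac{\alpha\sqrt T}{d\sqrt{\kappa(x)\kappa(w)}},\qquad \mu=\max_{x,w\in\mathcal X}\mu_{xw}.$$

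Thus $\mu_{xw}$ is approximately $\sqrt T$ times the partial correlation carried by one edge. Let $\mathcal S$ be the operator on $L^2(\nu)$ with kernel $a$. It is positive semidefinite with rank $k$ and norm one, and $\mathcal S\sqrt\kappa=\sqrt\kappa$.

The loss $\ell(\hat z,z)$ is the fraction of misclustered vertices, minimised over permutations of the labels. We write $R^*$ for the infimum of $\mathbb E\ell(\hat z,z)$ over all estimators, including those that know $\nu,B,\rho,\phi$ and $\sigma^2$.

### 2.2 The Refined Blockbuster Algorithm

Blockbuster normalises the rows of the top $k$ eigenvectors of $\widehat\Sigma$ to unit length and applies $k$-means. Throughout, $k$-means refers to any constant-factor approximation that assigns each point to its nearest centre.

The refinement splits the data, separately for each vertex $i$, into a vector $Z$ that describes $i$ and a sample that describes the other vertices. It learns a list of candidate types from the latter and scores them against $Z$. It uses the functions

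$$g(m,z)=\frac{e^{mz-m^2/2}-1}{m},\qquad F(u)=\frac{e^u-1-u}{u},$$

with $g(0,z)=z$ and $F(0)=0$. For a standard normal $\omega_0$,

$$\mathbb E\,g(m,u+\omega_0)=u\,(1+F(mu)),\qquad \mathbb E\,g(m,\omega_0)g(m',\omega_0)=1+F(mm'). \tag{2}$$

---

**Algorithm 1** Refined Blockbuster

INPUT: The $T\times n$ data matrix, the number $k$, and a choice of variant (D) or (E).

PROCEDURE: Run Blockbuster and put $\varepsilon=(n/T)^{1/6}$. Then, for each vertex $i$:

1. Let $y$ be column $i$ and $X$ the other columns. Put $Z=X^\top y/\|y\|$. Let the $T-1$ rows of $X^\perp$ be the coordinates of $X$ in an orthonormal basis of $y^\perp$ that depends only on $y$.
2. Divide $Z$ and $X^\perp$ by the root mean square $\tau$ of the entries of $X^\perp$. Let $\widehat\Gamma$, $\widehat\Gamma^{(1)}$ and $\widehat\Gamma^{(2)}$ be the sample covariance matrices of $X^\perp$ and of its two halves. Put $\hat s=\sum_{j\ne l}\widehat\Gamma^{(1)}_{jl}\widehat\Gamma^{(2)}_{jl}$.
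3. Let the diagonal matrix $\widehat\Lambda$ hold the top $k$ eigenvalues of $\widehat\Gamma$ in decreasing order. Let $\xi_j$ be $\sqrt n$ times row $j$ of the eigenvector matrix, and put $h(\xi,\xi')=\xi^\top(I-\widehat\Lambda^{-1})\xi'$.
4. Tile $\mathbb R^k$ with cubes of side $\varepsilon$. The centre of a cube containing at least $\varepsilon^2n$ of the $\xi_j$ is a *template*, and the vertices in such cubes are *retained*.
5. In variant (D), let $r(\xi)$ be the modulus of the first coordinate of $\xi$, and let $\hat\gamma=n^{-2}\sum h(\xi_j,\xi_l)/(r(\xi_j)r(\xi_l))$, summing over retained $j,l$. In variant (E), put $r\equiv1$ and $\hat\gamma=1-n/(\mathbf 1^\top\widehat\Gamma\mathbf 1)$.
6. For each template $\xi$ and retained $j$, put
$$\hat h_j=\frac{\sqrt T}{n}h(\xi,\xi_j),\qquad \hat\mu_j=\frac{\sqrt T\,\hat s}{n\,\hat\gamma\, r(\xi)r(\xi_j)},$$
and put $\hat h_j=\hat\mu_j=0$ for the other $j$. Compute
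$$L(\xi)=\sum_j\hat h_j\,g(\hat\mu_j,Z_j)-\frac12\Big[\hat h^\top\widehat\Gamma\hat h+\sum_j\hat h_j^2F(\hat\mu_j^2)\Big].$$
7. Let $\hat z_i$ be the most common Blockbuster label in the cube that maximises $L$.

OUTPUT: The labels $\hat z$. If a step is undefined, $\hat z_i$ is arbitrary.

---

### 2.3 Theory

For $x,x'\in\mathcal X$ define

$$H(x,x')=\frac{\alpha^2T}{n}\left[\big\langle a_x,(I-\alpha\mathcal S)^{-1}a_{x'}\big\rangle+\int a_x(w)a_{x'}(w)F(\mu_{xw}\mu_{x'w})\,\nu(dw)\right].$$

By (2), both terms are positive semidefinite kernels. The associated squared distance is $\Delta(x,x')=H(x,x)-2H(x,x')+H(x',x')$. Put

$$\mathcal I=\frac18\min\Delta(x,x'),\qquad J=\frac Tn\big(1+F(\mu^2)\big),$$

where the minimum runs over types in $\mathcal X$ from different communities.

Fix any $M\ge2$, and call an event *very likely* if its probability is $1-O(n^{-M})$. The positive constants $c,C$ may depend on $M$ and on the fixed quantities above, and may change from line to line.

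**Theorem 1** (Optimal Misclustering Rate). *Let Assumptions 1 and 2 hold, together with one of the following conditions:*

*(D) $T=O(d^2)$ and $B$ is irreducible;*

*(E) the expected degrees are equal, that is, $\kappa\equiv1$ on $\mathcal X$.*

*Then $\mathcal I\asymp J$. If $J$ is at most a fixed power of $\log n$, the corresponding variant of Algorithm 1 satisfies*

$$e^{-(1+o(1))\mathcal I}\le R^*\le\mathbb E\,\ell(\hat z,z)\le e^{-(1+o(1))\mathcal I}+O(n^{-M}).$$

The optimal expected number of misclustered vertices therefore tends to zero if $\liminf\mathcal I/\log n>1$, and to infinity if $\limsup\mathcal I/\log n<1$. The restriction on $J$ only excludes cases in which exact recovery is possible, as Corollary 1 will show.

For two equal communities with labels $\pm1$ and unit weights, $a(x,x')=1+\lambda zz'$, which gives (1). The errors then disappear at

$$T\sim\frac{2(1-\alpha\lambda)}{\alpha^2\lambda^2}\,n\log n\quad\text{if } \frac{d^2}{n\log n}\to\infty,\qquad T=\frac n{\alpha^2}\Big(\log\log n+\log\frac2{\lambda^2}+o(1)\Big)\quad\text{if } d=\sqrt n.$$

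The proof rests on four lemmas. Lemma 1 describes the covariance matrix, Lemma 2 separates one vertex from the others, Lemma 3 handles $k$-means, and Lemma 4 shows that the templates are accurate. The upper bound is then a Chernoff bound for correlated Gaussian coordinates. For the lower bound we simulate the data, up to a small divergence, from an experiment with independent coordinates.

For a given vertex $i$, let $S$ be its set of neighbours and $v=(\alpha N_{ji})_{j\ne i}$. Let $\Gamma$ be the inverse of $I-\alpha N$ with row and column $i$ deleted. Let $\Gamma_0$ be the covariance matrix of the model built on the graph $\mathcal G-i$. The two differ because deleting $i$ changes the degrees of its neighbours. Put $\eta=\sqrt{\log n/d}$ and $\delta_n=d^{-1/2}+\sqrt{\log n/n}$.

**Lemma 1.** *Under Assumption 1 there are numbers $\bar d_j\asymp d$ and a matrix $P$ with $P_{jl}=\sqrt{\theta_j\theta_l}\,G_{z_jz_l}/n$, where $G$ is symmetric with eigenvalues in $[c,C]$, such that very likely:*

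*(a) the degrees are $d_j=\bar d_j(1+O(\eta))$, and $\|\Sigma-I-P\|\le C\delta_n$;*

*(b) $\Sigma-I$ has entries in $[0,C/d]$ and bounded row sums.*

*The same bounds hold for $\Gamma$, with $P$ restricted to the vertices other than $i$. Whenever $|S|\le Cd$ and the degrees in $\mathcal G-i$ are of order $d$, we have $\|\Gamma-\Gamma_0\|_F\le C/d$. Under Assumption 2 one may take $\bar d_j=d\kappa(x_j)$ and $P_{jl}=p(x_j,x_l)/n$, where $p$ is the kernel of $(I-\alpha\mathcal S)^{-1}-I$.*

**Lemma 2.** *Given $\mathcal G$ and $y$, the objects in Step 1 are independent, the rows of $X^\perp$ are i.i.d. $\mathsf N(0,\Gamma)$, and $Z\sim\mathsf N(\|y\|\Gamma v,\Gamma)$. Under Assumption 1, if a set $\mathcal M$ of vertices is a function of $X^\perp$ and the types, then for every $\epsilon>0$*

$$\mathbb P\big(|\mathcal M|\le\epsilon n,\ |\mathcal M\cap S|>C\epsilon d\big)\le e^{CT/d^2-c\epsilon d}+O(n^{-M}).$$

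**Lemma 3.** *Let the communities have sizes of order $n$, and let $m_1,\dots,m_k$ be points at mutual distance at least a constant $\beta>0$. If $\sum_j\|u_j-m_{z_j}\|^2\le c_1n$ for a small enough constant $c_1$, then $k$-means applied to the $u_j$ correctly clusters every $j$ with $\|u_j-m_{z_j}\|\le\beta/4$. Under Assumption 1, Blockbuster applied to the data or to $X^\perp$ very likely makes at most $Cn(n/T+\delta_n^2)$ errors.*

**Lemma 4.** *Under the conditions of Theorem 1, including the bound on $J$, the following very likely holds for a given $i$. There are a set $\mathcal M$ with $|\mathcal M|=o(n)$ and $|\mathcal M\cap S|=o(d)$, and a type $x(\xi)\in\mathcal X$ for each template, such that:*

*(a) every point of $\mathcal X$ is within $o(1)$ of some $x(\xi)$, and the most common Blockbuster label in the cube of $\xi$ is that of the community of $x(\xi)$;*

*(b) $\hat h_j=O(\sqrt T/n)$ and $|\hat\mu_j|\le\mu+o(1)$ for all $j$;*

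*(c) $\hat h_j=(\alpha\sqrt T/n)\,(a(x(\xi),x_j)+o(1))$ and $\hat\mu_j=\mu_{x(\xi)x_j}+o(1)$, uniformly over $j\notin\mathcal M$. In variant (E), $\hat\mu_j=\mu+O(n^{-c})$ for all retained $j$.*

### 2.4 Discussion

The lower bound holds for an estimator that is told the parameters, the types of all other vertices and all edges among them. The upper bound shows that none of this information changes the exponent.

The results have limits. With unequal degrees, the exact exponent remains open when $1\ll T/d^2\lesssim\log\log n$, and we do not attain it for reducible $B$. Theorem 2 below still applies in those cases. The lower bound concerns the expected number of errors, not the probability of making one. We rely on Gaussian i.i.d. sampling and do not treat common factors or $T=O(n)$.

## 3 Extensions

### 3.1 Arbitrary Weights and Degrees

An exponential rate needs neither random types nor conditions (D) and (E). The next procedure is in the spirit of the Lloyd iterations analysed by Lu and Zhou (2016).

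---

**Algorithm 2** Iterated Blockbuster

INPUT: The data and the number $k$.

PROCEDURE: Let $W$ be $\widehat\Sigma$ with its diagonal set to zero, and let $\widehat{\mathbf Z}$ be the $n\times k$ membership matrix from Blockbuster. Repeat $\lceil\log_2n\rceil$ times: normalise the rows of $W\widehat{\mathbf Z}$ to unit length, apply $k$-means, and update $\widehat{\mathbf Z}$.

OUTPUT: The final partition.

---

**Theorem 2.** *For any fixed types satisfying Assumption 1, Algorithm 2 has $\mathbb E\ell(\hat z,z)\le e^{-cT/n}+O(n^{-M})$.*

Compared with the bound of BGL, the term $n/T$ becomes exponential and the term $\log n/d$ disappears. In particular, $T\ge Cn\log n$ gives exact recovery.

### 3.2 Sparse Networks

When the graph is sparse relative to the sample size, $n/T\to0$ already suffices for exact recovery.

**Theorem 3.** *Let Assumption 1 hold and let $T\ge Cd^2\log\log n$ for a large enough $C$. Then a polynomial-time procedure, which uses $d$ and the constants of the model, has $\mathbb E\ell(\hat z,z)=O(n^{-M})$.*

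**Corollary 1.** *Under Assumptions 1 and 2 and either (D) or (E), with no restriction on $J$,*

$$\min\{-\log R^*,\,M\log n\}=(1+o(1))\min\{\mathcal I,\,M\log n\}.$$

With equal expected degrees, this covers the whole range $n/T\to0$, $\log n/d\to0$ studied by BGL.

## 4 Conclusion

The error of community detection in partial correlation network models is exponentially small throughout the regime in which Blockbuster is known to be consistent. Under (D) or (E), the best exponent is one eighth of an explicit squared distance between communities. This distance combines the low-rank part of the covariance matrix with the contribution of individual edges, and one likelihood-type refinement of Blockbuster attains it.

## A Proofs

Under Assumption 2, let $\psi=(\psi_1,\dots,\psi_k)$ be orthonormal eigenfunctions of $\mathcal S$ whose positive eigenvalues, in decreasing order, form the diagonal matrix $\Lambda$. Let $\Psi$ have rows $\psi(x_j)/\sqrt n$. The range of $\mathcal S$ is spanned by the functions $\sqrt\theta\,1\{z=s\}$. Hence $\psi$ is bi-Lipschitz and maps $\mathcal X$ into $k$ orthogonal segments, one per community, that stay away from the origin.

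*Proof of Lemma 1.* Let $\mathcal A_{jl}=\rho b(x_j,x_l)$ have row sums $\bar d_j$. These are of order $d$, since $B_{ss}>0$. Put $\mathcal N_{jl}=\mathcal A_{jl}/(\bar d_j\bar d_l)^{1/2}$. Then $\mathcal N=\mathcal U\widetilde B\mathcal U^\top$, where $\mathcal U$ has orthonormal columns proportional to $(\sqrt{\theta_j}1\{z_j=s\})_j$. The matrix $\widetilde B$ is $B$ multiplied on both sides by a diagonal matrix with entries of order one, and its eigenvalues lie in $[c,1]$. So $P=(I-\alpha\mathcal N)^{-1}-I$ has the stated form.

The degree bound is Bernstein's inequality, and Theorem B.1 gives $\|A-\mathcal A\|\le C\sqrt d$. With $R=\mathrm{diag}((\bar d_j/d_j)^{1/2})$,

$$N-\mathcal N=D^{-1/2}(A-\mathcal A)D^{-1/2}+R\mathcal NR-\mathcal N,\qquad \|(R-I)\mathcal N\|_F^2\le\frac{C\|(A-\mathcal A)\mathbf 1\|^2}{nd^2}\le\frac Cd.$$

Thus $\|N-\mathcal N\|\le C/\sqrt d$. Both matrices have norm at most one, and (a) follows.

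The powers $N^m=D^{1/2}(D^{-1}A)^mD^{-1/2}$ have uniformly bounded row sums, and hence entries at most $C/d$ for $m\ge1$. The Neumann series gives (b). It also shows that $\Gamma$ lies entrywise between $I$ and the corresponding block of $\Sigma$. By the Schur complement formula, $\Gamma$ differs from that block by a matrix of norm at most $\sum_{j\ne i}\Sigma_{ij}^2\le C/d$. The matrix $\Gamma^{-1}-\Gamma_0^{-1}$ has $O(d^2)$ non-zero entries, each $O(d^{-2})$, which gives the Frobenius bound.

Under Assumption 2, Hoeffding's inequality shows that $\bar d_j/(d\kappa(x_j))-1$ and $\|\Psi^\top\Psi-I\|$ are very likely $O(\sqrt{\log n/n})$. Then so are $\|\mathcal N-\Psi\Lambda\Psi^\top\|$ and $\|P-\Psi\,\alpha\Lambda(I-\alpha\Lambda)^{-1}\Psi^\top\|$. □

*Proof of Lemma 2.* Given $\mathcal G$ and $y$, we have $X=y(\Gamma v)^\top+E$, where $E$ has i.i.d. $\mathsf N(0,\Gamma)$ rows. Rotational invariance gives the first claim.

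Suppose the rows of $X^\perp$ were drawn from $\mathsf N(0,\Gamma_0)$ instead. Given the types, $\mathcal M$ would then be independent of $S$, and the event would have probability at most $e^{-c\epsilon d}$ by Chernoff's bound. For graphs as in Lemma 1, Lemma B.1 bounds the second moment of the likelihood ratio between the two laws of $X^\perp$ by $e^{CT/d^2}$. The Cauchy–Schwarz inequality completes the proof. □

*Proof of Lemma 3.* The fitted centres satisfy $\sum_j\|\hat m_{\hat z_j}-m_{z_j}\|^2\le Cc_1n$. For small $c_1$, each $m_s$ therefore has a fitted centre within $\beta/8$. These $k$ centres are distinct, and a point within $\beta/4$ of $m_s$ is nearest to the right one.

Lemma 1 and Theorems B.2 and B.3 put the sample eigenvectors within squared Frobenius distance $C(n/T+\delta_n^2)$ of a rotation of $\mathcal U$. The rows of $\mathcal U$ have length of order $n^{-1/2}$, with one orthogonal direction per community. Now use $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u'\|$ and the first claim. □

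Since $1+F(u)\ge e^{u/2}$, the bound on $J$ in Theorem 1 implies

$$T/n\le\log^Cn,\qquad e^{\mu^2}\le\log^Cn,\qquad 1+\mu^2=o(J),\qquad d\ge n^{1/2-o(1)}. \tag{3}$$

We use (3) freely in the next two proofs. By Lemma 1 and Theorem B.2, very likely

$$\tau=1+O\big(1/d+\sqrt{\log n}/n\big),\qquad\|y\|=\sqrt T\,(1+O(\eta)). \tag{4}$$

*Proof of Lemma 4.* Very likely $\|\widehat\Gamma-I-P\|\le C\varepsilon^3$. Apply Theorem B.3 to each distinct eigenvalue. For a suitable choice of the basis $\psi$,

$$\|I-\widehat\Lambda^{-1}-\alpha\Lambda\|\le C\varepsilon^3,\qquad\sum_j\|\xi_j-\psi(x_j)\|^2\le C\varepsilon^6n.$$

Call $j$ *accurate* if $\|\xi_j-\psi(x_j)\|\le\varepsilon$. At most $C\varepsilon^4n$ vertices are inaccurate. So the cube of every template $\xi$ contains an accurate vertex, whose type we take as $x(\xi)$. All accurate vertices in a cube share one community, and Blockbuster makes at most $C\varepsilon^6n$ errors. The most common label is therefore correct.

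Accurate vertices occupy $O(1/\varepsilon)$ cubes. Hence the set $\mathcal M$ of vertices that are inaccurate or not retained has size $O(\varepsilon n)$, and Lemma 2 gives $|\mathcal M\cap S|=O(\varepsilon d)$. By compactness, balls of any fixed radius centred in $\mathcal X$ have $\nu$-mass bounded below. Very likely each of them contains the type of a vertex outside $\mathcal M$. This proves (a).

All templates and retained points are within $C\varepsilon$ of $\psi(\mathcal X)$, and $a(x,w)=\psi(x)^\top\Lambda\psi(w)$. The claims about $\hat h_j$ follow.

It remains to study $\hat\mu_j$. Before division by $\tau$, and given $\mathcal G$, the statistic $\hat s$ has mean $\sum_{j\ne l}\Gamma_{jl}^2$. Conditioning on one half of the sample and using Theorem B.2 bounds its variance by $C(n/(dT)+n^2/T^2)\le C$. It is a polynomial of degree four in Gaussian variables. By Theorem B.4 it is very likely within $\log^3n$ of its mean.

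Let $N$ now denote its restriction to the vertices other than $i$. We have $\Gamma=I+\alpha N+\alpha^2N^2\Gamma$. Moreover $\|N^2\|_F\le C\delta_n\|N\|_F+C$, because $N$ is within $C\delta_n$ of a matrix of rank $k$. The degree bounds and Bernstein's inequality give

$$\alpha^2\|N\|_F^2=\alpha\gamma\,\frac nd\,(1+O(n^{-c})),\qquad\gamma=\alpha\iint\frac{a(x,w)}{\sqrt{\kappa(x)\kappa(w)}}\,\nu(dx)\nu(dw).$$

Therefore $\hat s=\alpha\gamma(n/d)(1+O(n^{-c}))+O(\sqrt{n/d}+\log^3n)$, and

$$\frac{\sqrt T\hat s}{n\gamma}=\frac{\alpha\sqrt T}{d}+O(n^{-c}).$$

Under (D), the Perron–Frobenius theorem gives $|\psi_1|=\sqrt\kappa$. Thus $\hat\gamma=\gamma+o(1)$, and the claims follow because $\mu$ is bounded. Under (E), $\gamma=\alpha$ and $\mathcal S1=1$. Lemma 1 and Theorem B.2 then give $\mathbf 1^\top\widehat\Gamma\mathbf 1/n=(1-\alpha)^{-1}+O(n^{-c})$, so $\hat\gamma=\gamma+O(n^{-c})$. □

*Proof of Theorem 1.* As $B$ is invertible and $\mathcal X$ is compact, $\|a_x-a_{x'}\|\ge c$ for types in different communities. Under (D) $\mu$ is bounded, and under (E) $\mu_{xw}\equiv\mu$. In both cases $\mathcal I\asymp J$, and the functions $F(\mu_{xw}\mu_{x'w})/(1+F(\mu^2))$ and $H/J$ are bounded and Lipschitz, uniformly in $n$.

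Bernstein's inequality, applied on a fine partition of $\mathcal X$, shows that very likely

$$\frac1n\sum_{j\ne i}f(x_j)=\int f\,d\nu+o(1),\qquad\sum_{j\in S}\mu_{x_ix_j}f(x_j)=\alpha\sqrt T\Big(\int a_{x_i}f\,d\nu+o(1)\Big), \tag{5}$$

uniformly over functions $f$ with bounded supremum and Lipschitz norms.

**Upper bound.** Fix $i$. Condition on the types, $\mathcal G$, $y$ and $X^\perp$, and assume the very likely events above that depend on these. Only $Z$ remains random, and its covariance matrix is $\Gamma/\tau^2$.

*Step 1: decomposition.* Write $Z=\mathbb EZ+\zeta+\omega$, with independent $\zeta\sim\mathsf N(0,P)$ and $\omega\sim\mathsf N(0,\Gamma/\tau^2-P)$. The covariance of $\omega$ is within $O(n^{-c})$ of $I$ in spectral norm. Its diagonal entries are $s_j^2=1+O(1/d+\sqrt{\log n}/n)$. Very likely,

$$\max_j|\zeta_j|\le n^{-1/2}\log n,\qquad\max_j|\omega_j|\le\log^{2/3}n. \tag{6}$$

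Condition for now on such a $\zeta$. Put $u=\mathbb EZ+\zeta$ and $u_j^\circ=\mu_{x_ix_j}1\{j\in S\}$. By (4), $\mathbb EZ=\Gamma\tilde v$ with $\tilde v_j=u_j^\circ(1+O(\eta))$. We have $\|u^\circ\|\le C\sqrt{T/d}$ and $\|u^\circ\|_1\le C\sqrt T$. Lemma 1 then gives

$$\|\tilde v-u^\circ\|\le C\mu\sqrt{\log n},\qquad\|P\tilde v\|\le C\sqrt{T/n},\qquad\|(\Gamma-I-P)\tilde v\|\le C\mu+o(1). \tag{7}$$

Together with the bounded row sums of $\Gamma$, this yields

$$\|u-u^\circ\|\le n^{o(1)},\qquad\|u\|_1\le n^{1/2+o(1)},\qquad\max_j|u_j|\le C\mu+o(1). \tag{8}$$

*Step 2: the mean of a score.* Let $\xi$ be a template and $x=x(\xi)$. Direct integration gives

$$\mathbb E\,g(m,u_j+\omega_j)=u_j+u_jF(mu_j)+O\big(|m|e^{mu_j}|s_j^2-1|\big).$$

Take $m=\hat\mu_j$, multiply by $\hat h_j$ and sum. By (8), $\sum_je^{\hat\mu_ju_j}\le2n$, so the last terms contribute $O(1+\mu^2)=o(J)$.

The function $t\mapsto tF(\hat\mu_jt)$ has derivative at most $n^{o(1)}|t|$ in modulus on the relevant range. Replacing $u$ by $u^\circ$ in the middle terms therefore costs at most

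$$n^{-1/2+o(1)}\big(\|u^\circ\|\,\|u-u^\circ\|+\|u-u^\circ\|^2\big)=o(1).$$

Finally, $\|\hat h\|\le C\sqrt J$, and the entries of $(I+P)\hat h$ are $O(\sqrt T/n)$. With the last bound in (7), this gives $\hat h^\top\mathbb EZ=\hat h^\top(I+P)u^\circ+o(J)$. Hence

$$\begin{aligned}\sum_j\hat h_j\,\mathbb Eg(\hat\mu_j,u_j+\omega_j)&=\hat h^\top\zeta+\hat h^\top(I+P)u^\circ+\sum_{j\in S}\hat h_ju_j^\circ F(\hat\mu_ju_j^\circ)+o(J)\\&=\hat h^\top\zeta+H(x,x_i)+o(J).\end{aligned}\tag{9}$$

The second equality uses Lemma 4 and (5). The vertices of $\mathcal M$ form a vanishing fraction of each sum and their terms have the same order as the others, so they contribute $o(J)$.

In the same way, for two templates with types $x,x'$,

$$\hat h^\top(I+P)\hat h'+\sum_j\hat h_j\hat h_j'F(\hat\mu_j\hat\mu_j')=H(x,x')+o(J). \tag{10}$$

In particular, the bracket in $L(\xi)$ equals $H(x,x)+o(J)$.

*Step 3: the Chernoff bound.* Choose a template $\xi$ with $x(\xi)$ within $o(1)$ of $x_i$. Let $\xi'$ be a template whose type $x'$ lies in another community. Put

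$$f_j(z)=\hat h_j'g(\hat\mu_j',z)-\hat h_jg(\hat\mu_j,z).$$

Under (6), $|f_j(u_j+\omega_j)|\le n^{-1/2+o(1)}$. Apply Theorem B.5 with $q=1+O(n^{-c})$ to the functions $e^{f_j(u_j+\omega_j)/2}1\{|\omega_j|\le\log^{2/3}n\}$, and expand each exponential to second order. The cubic remainders sum to $o(1)$, and removing the truncation changes the first two moments by less than any power of $1/n$. We obtain

$$\log\mathbb E\Big[e^{\frac12\sum_jf_j(Z_j)}1\{\max_j|\omega_j|\le\log^{2/3}n\}\,\Big|\,\zeta\Big]\le\frac12\sum_j\mathbb Ef_j(u_j+\omega_j)+\frac q8\sum_j\mathbb Ef_j(u_j+\omega_j)^2+o(1).$$

Replacing $u_j+\omega_j$ by a standard normal changes the $j$-th second moment by at most $n^{-1+o(1)}(|u_j|+n^{-c})$. By (8) these changes sum to $o(1)$.

Insert (9) and (2), and integrate over $\zeta$. The integration adds $\frac18(\hat h'-\hat h)^\top P(\hat h'-\hat h)$. By (10), the logarithm of the exponential moment on the event (6) is at most

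$$\tfrac12\big[H(x',x_i)-H(x_i,x_i)\big]+\tfrac18\Delta(x_i,x')+o(J).$$

The event $L(\xi')\ge L(\xi)$ requires $\sum_jf_j(Z_j)\ge\frac12[H(x',x')-H(x_i,x_i)]-o(J)$. By Markov's inequality, its intersection with (6) has probability at most

$$\exp\big\{-\tfrac14\Delta(x_i,x')+\tfrac18\Delta(x_i,x')+o(J)\big\}\le e^{-\mathcal I+o(J)}.$$

There are at most $\varepsilon^{-2}\le J^{1/3}$ templates. A union bound and Lemma 4(a) show that $\hat z_i$ is wrong, under the permutation that is optimal for Blockbuster, with probability at most $e^{-\mathcal I+o(J)}+O(n^{-M})$. Averaging over $i$ proves the upper bound.

**Lower bound.**

*Step 1: reduction to a test.* Fix an estimator, and a constant $c_0$ such that all communities very likely have more than $4c_0n$ vertices. Let $E_i(z)$ be the indicator that $\ell(\hat z,z)\ge c_0$ or that $i$ is misclustered under the optimal permutation. Then $n^{-1}\sum_iE_i\le(1+1/c_0)\ell$.

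Suppose $z$ and $z'$ have such community sizes and differ only at $i$. If both losses are below $c_0$, the optimal permutations agree. Hence $E_i(z)+E_i(z')\ge1$ in all cases.

Condition on $\mathcal G-i$ and on the types of its vertices. These are independent of $x_i$. With probability tending to one, the community sizes are as above, the first relation in (5) holds, and

$$\Gamma_0\preceq\Gamma_+:=(1+\delta)I+P,\qquad\delta=C\delta_n.$$

Likewise, the degrees $d_j$ of $\mathcal G-i$ equal $d\kappa(x_j)(1+O(n^{-c}))$. With $p_j^x=\rho b(x,x_j)$, we also have $m_x:=\sum_{j\ne i}p_j^x=d\kappa(x)(1+O(n^{-c}))$ for all $x$.

We claim that, uniformly in $x,x'\in\mathcal X$, the two error probabilities of any test between $x_i=x$ and $x_i=x'$ sum to at least

$$\exp\{-\Delta(x,x')/8-o(J)\}. \tag{11}$$

Granting this, compare $x_i$ with an independent copy. It follows that $\mathbb EE_i$ is at least a constant times the $\nu\otimes\nu$ integral of (11) over pairs from different communities. Balls of fixed radius around a minimising pair have mass bounded below, and $\Delta/J$ is Lipschitz. Letting the radius tend to zero gives the lower bound.

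*Step 2: an auxiliary experiment.* Put

$$u_j^x=\frac{\alpha\sqrt T}{\sqrt{m_x(d_j+1)}}=\mu_{xx_j}(1+O(n^{-c})),\qquad u_S^x=(u_j^x1\{j\in S\})_j,\qquad\bar u^x=(p_j^xu_j^x)_j.$$

Under hypothesis $x$, draw $S$ with independent inclusion probabilities $p_j^x$. Given $S$, observe independent vectors

$$W\sim\mathsf N(\sqrt{1+\delta}\,u_S^x,I),\qquad W'\sim\mathsf N(P^{1/2}\bar u^x,I).$$

Call this law $\widetilde{\mathbb P}_x$. The $W_j$ are independent, and their densities relative to the standard normal are $1+e_j^x$, where

$$e_j^x(w)=p_j^x\Big(\exp\big\{\sqrt{1+\delta}\,u_j^xw-(1+\delta)(u_j^x)^2/2\big\}-1\Big).$$

We have $\mathbb Ee_j^x(\omega_0)=0$ and $\mathbb Ee_j^x(\omega_0)^2=O(J/n)$. Also $|e_j^x(w)|\le n^{-1/2+o(1)}$ for $|w|\le\log^{2/3}n$.

Let $Q$ be the product law under which $W_j$ has relative density $1+(e_j^x+e_j^{x'})/2$ and $W'\sim\mathsf N(P^{1/2}(\bar u^x+\bar u^{x'})/2,I)$. With $Q$-probability tending to one, all $|W_j|\le\log^{2/3}n$. Truncate the terms of $\log(dQ/d\widetilde{\mathbb P}_x)$ accordingly and expand to second order. The result is a sum of independent terms with $Q$-variance $O(J)$ and $Q$-mean

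$$\frac18\sum_j\mathbb E\big(e_j^x(\omega_0)-e_j^{x'}(\omega_0)\big)^2+\frac18\big\|P^{1/2}(\bar u^x-\bar u^{x'})\big\|^2+o(1)=\frac{\Delta(x,x')}8+o(J).$$

The equality follows from (2) and (5). The same holds with $x'$ in place of $x$.

Call $S$ *typical for $x$* if $|\sum_jc_j(1\{j\in S\}-p_j^x)|\le C_0\sqrt d$ for each of the $k+1$ bounded sequences $c_j=1$ and $c_j=\psi_s(x_j)u_j^x/\mu$. Given $(W,W')$, the inclusions are independent under $\widetilde{\mathbb P}_x$, with probabilities

$$q_j=p_j^x+(1-p_j^x)\frac{e_j^x(W_j)}{1+e_j^x(W_j)}.$$

After the same truncation, $\sum_jc_j(q_j-p_j^x)$ has $Q$-mean and $Q$-variance $O(J)$. It is thus $o(\sqrt d)$ in $Q$-probability, and the posterior variances of the $k+1$ sums are $O(d)$.

For large $C_0$, Chebyshev's inequality now yields an event of $Q$-probability at least $1/2$ on which two things hold under each hypothesis. First, the density relative to $Q$ is at least $e^{-\Delta/8-o(J)}$. Second, $S$ is typical with posterior probability at least $1/2$. So every randomised test based on $(W,W')$ satisfies

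$$\widetilde{\mathbb P}_x(\text{error},\,S\text{ typical})+\widetilde{\mathbb P}_{x'}(\text{error},\,S\text{ typical})\ge\tfrac14e^{-\Delta(x,x')/8-o(J)}. \tag{12}$$

*Step 3: simulating the data.* The sample is equivalent to the triple $(y,X^\perp,Z)$ of Step 1 of the algorithm. Given $(W,W')$, draw independently $y\sim\mathsf N(0,I)$, rows of $X^\perp$ from $\mathsf N(0,\Gamma_0)$, and

$$Z\sim\mathsf N\Big(\Gamma_0\Gamma_+^{-1}\big(\sqrt{1+\delta}\,W+P^{1/2}W'\big),\ \Gamma_0-\Gamma_0\Gamma_+^{-1}\Gamma_0\Big).$$

The covariance is valid because $\Gamma_0\preceq\Gamma_+$, and the rule does not depend on the hypothesis. Given $S$, the simulated $Z$ is Gaussian with covariance $\Gamma_0$ and mean $\Gamma_0\big(u_S^x+\Gamma_+^{-1}P(\bar u^x-u_S^x)\big)$.

Compare this with the true law given a typical $S$, described in Lemma 2. The true variance of the entries of $y$ is $(1-v^\top\Gamma v)^{-1}=1+O(1/d)$, and $\|\Gamma-\Gamma_0\|_F\le C/d$. Since $\sqrt Tv=(m_x/|S|)^{1/2}u_S^x$, typicality gives $\|\sqrt Tv-u_S^x\|\le C\mu$ and $\|P(\bar u^x-u_S^x)\|\le C\mu$. The squared distance between the two conditional means of $Z$ is therefore at most

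$$C\mu^2+C(\|y\|-\sqrt T)^2/d.$$

Fix $q>1$. Apply Lemma B.1 to $Z$ given $y$, to $X^\perp$ and to $y$. The term in $\|y\|$ is integrated by the Cauchy–Schwarz inequality, as $\|y\|-\sqrt T$ is sub-Gaussian under $\mathsf N(0,I)$ with an absolute constant. It follows that the ratio of the simulated density to the true one has $q$-th moment at most $e^{C_q(1+\mu^2)}=e^{o(J)}$ under the true law.

By Hölder's inequality, any test applied to the simulated data satisfies

$$\widetilde{\mathbb P}_x(\text{error},\,S\text{ typical})\le e^{o(J)}\,\mathbb P_x(\text{error})^{1-1/q},$$

and likewise for $x'$. Combine this with (12), recall that $\Delta=O(J)$, and let $q\to\infty$ after $n\to\infty$. This proves (11). □

*Proof of Theorem 2.* Let $\mathbf Z$ be the true membership matrix and $E=W-P$. By Lemma 1 and Theorem B.2, very likely $\|E\|=o(1)$ and $\max_j|\widehat\Sigma_{jj}-1|=o(1)$. The rows of $P\mathbf Z$ have lengths of order one. Their directions depend only on the community and are separated by a constant, because $G$ is well conditioned.

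Fix a small constant $\epsilon$ and let $\mathcal B=\{j:\|[E\mathbf Z]_{j\bullet}\|>\epsilon\}$. Then $|\mathcal B|\le n\|E\|^2/\epsilon^2=o(n)$. Suppose the current partition has $m=o(n)$ errors, as it does initially by Lemma 3. After permuting columns,

$$W\widehat{\mathbf Z}=P\mathbf Z+E\mathbf Z+E(\widehat{\mathbf Z}-\mathbf Z)+P(\widehat{\mathbf Z}-\mathbf Z).$$

The rows of the last term are $O(m/n)$. At most $2m\|E\|^2/\epsilon^2\le m/2$ rows of the third term are longer than $\epsilon$. By Lemma 3 the next partition has at most $|\mathcal B|+m/2$ errors. The final partition therefore has at most $2|\mathcal B|$ errors.

To bound $\mathbb P(j\in\mathcal B)$, let $\mathbf 1_s$ be a column of $\mathbf Z$ and $f=(I+P)\mathbf 1_s$. This is a deterministic vector with bounded entries. The resolvent identity gives

$$(\Sigma-I-P)\mathbf 1_s=\alpha\Sigma(N-\mathcal N)f.$$

By Bernstein's inequality and the degree bounds, very likely every entry of $(N-\mathcal N)f$ is $O(\eta)$. By Lemma 1(b), so is every entry of the left side. On these events, $j\in\mathcal B$ requires $|[(\widehat\Sigma-\Sigma)\mathbf 1_s]_j|>\epsilon/(2\sqrt k)$ for some $s$. By Theorem B.2 this has probability at most $2ke^{-cT/n}$. □

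*Proof of Theorem 3.* If $T\ge C_1n\log n$ for a large $C_1$, use Theorem 2. Otherwise $d^2=O(n\log n)$, and very likely any two vertices have $O(\log n)$ common neighbours. From $\Sigma=I+\alpha N+\alpha^2N^2\Sigma$ and Lemma 1(b),

$$\Sigma_{ij}=\alpha N_{ij}+O(\log n/d^2),\qquad i\ne j. \tag{13}$$

Suppose $T\ge C_2d^2\log n$ for a large $C_2$. The correlations are at least $c/d$ on edges and $o(1/d)$ elsewhere, and their sampling errors are very likely below $c/(4d)$. Thresholding at $c/(2d)$ recovers $\mathcal G$. Simulate $\lceil C_1n\log n\rceil$ observations on the recovered graph and apply Theorem 2.

In the remaining case $d^2\ge cn/\log n$, and (4) still holds. For each $i$, run Blockbuster on $X^\perp$ and relabel its clusters $\widehat{\mathcal V}_s$ to agree best with Blockbuster on the full sample. By Lemmas 2 and 3, very likely these partitions share one labelling, and each has $o(n)$ errors, of which $o(d)$ are neighbours of $i$. Let $t=\sqrt{6\log\log n}$ and $\pi=\mathbb P(\omega_0>t)$. With $Z$ as in Step 2 of Algorithm 1, put

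$$R_{is}=\sum_{j\in\widehat{\mathcal V}_s}\big(1\{Z_j>t\}-\pi\big).$$

For the analysis, index the clusters by the true communities they match, and condition on $\mathcal G$, $y$ and $X^\perp$. Then $\mathbb EZ_j=\|y\|\Sigma_{ij}/(\tau\Sigma_{ii})$.

For neighbours this mean is at least $2t$, so $\mathbb P(Z_j>t)\to1$. For other vertices it is at most $n^{-1/2+o(1)}$ by (13), so $\mathbb P(Z_j>t)=\pi+O((\mathbb EZ_j+t/d)\log^{-3}n)$. These errors sum to $O((\sqrt T+tn/d)\log^{-3}n)=o(d)$.

The probabilities themselves sum to $O(d+n\log^{-3}n)=O(d^2\log^{-2}n)$. Theorem B.5 with a constant $q$ shows that Bernstein's inequality holds for $R_{is}$ with its exponent divided by $q$. A deviation of $d\log^{-1/4}n$ therefore has probability at most $2\exp(-c\log^{3/2}n)$.

Hence, after a union bound with a larger $M$, very likely $R_{is}=\rho\theta_iB_{z_is}\sum_{j:z_j=s}\theta_j+o(d)$ for all $i$ and $s$. Since $B$ is invertible, Lemma 3 shows that $k$-means on the normalised vectors $R_{i\bullet}$ makes no error. □

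*Proof of Corollary 1.* Take $C$ large. If $T\le Cn\log n$ and $T\le Cd^2\log\log n$, then $J$ is at most a power of $\log n$ and Theorem 1 applies. Otherwise $\mathcal I\ge c(T/n)e^{\mu^2/2}\ge M\log n$, and Theorem 2 or Theorem 3 gives $R^*=O(n^{-M})$. □

## B Technical Tools

**Theorem B.1** (Lei and Rinaldo, 2015, Theorem 5.2). *Let a graph on $n$ vertices have independent edges with probabilities at most $d/n$, where $d\ge\log n$. For every $M$ there is a $C$ such that $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-n^{-M}$.*

**Theorem B.2** (Vershynin, 2018, Theorems 4.6.1 and 6.2.1). *Let $\widehat\Gamma$ be the sample covariance matrix of $T\ge n$ independent $\mathsf N(0,\Gamma)$ vectors in $\mathbb R^n$, with $\|\Gamma\|$ bounded. Then $\|\widehat\Gamma-\Gamma\|\le C\sqrt{n/T}$ with probability at least $1-2e^{-n}$. For a fixed matrix $U$ and $t>0$,*

$$\mathbb P\big(|\mathrm{tr}\,U(\widehat\Gamma-\Gamma)|>t\|U\|_F\big)\le2e^{-cT\min(t^2,t)}.$$

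*In particular, $\mathrm{Var}(\mathrm{tr}\,U\widehat\Gamma)\le C\|U\|_F^2/T$.*

**Theorem B.3** (Davis and Kahan, 1970). *Let $U$ hold orthonormal eigenvectors for at most $k$ consecutive eigenvalues of a symmetric matrix, separated from its other eigenvalues by $\beta>0$. Let $\widehat U$ hold the corresponding eigenvectors after a symmetric perturbation $E$. Then $\|\widehat U-UO\|_F\le C\sqrt k\,\|E\|/\beta$ for some orthogonal matrix $O$.*

**Theorem B.4** (Janson, 1997, Theorem 6.7). *If $V$ is a polynomial of degree at most four in jointly Gaussian variables, then $\mathbb P(|V|>t(\mathbb EV^2)^{1/2})\le e^{-c\sqrt t}$ for $t\ge2$.*

**Theorem B.5** (Chen, Dafnis, and Paouris, 2015, Theorem 1). *Let $\omega$ be a centred Gaussian vector whose covariance matrix satisfies $\Omega\preceq q\,\mathrm{diag}(\Omega)$. For non-negative measurable functions $f_j$,*

$$\mathbb E\prod_jf_j(\omega_j)\le\prod_j\big(\mathbb Ef_j(\omega_j)^q\big)^{1/q}.$$

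**Lemma B.1.** *Let $\mathbb P_s=\mathsf N(m_s,\Omega_s)$ for $s=1,2$, with the eigenvalues of $\Omega_s$ in $[c,C]$. For $q>1$ and $\|\Omega_1-\Omega_2\|$ small enough in terms of $q$,*

$$\log\int\Big(\frac{d\mathbb P_1}{d\mathbb P_2}\Big)^qd\mathbb P_2\le C_q\big(\|m_1-m_2\|^2+\|\Omega_1-\Omega_2\|_F^2\big).$$

*Proof.* With $\Omega=q\Omega_2+(1-q)\Omega_1$, Gaussian integration shows that the left side equals

$$\frac{q(q-1)}2(m_1-m_2)^\top\Omega^{-1}(m_1-m_2)-\frac12\log\frac{\det\Omega}{(\det\Omega_1)^{1-q}(\det\Omega_2)^q}.$$

Expand the logarithm in the eigenvalues of $\Omega_2^{-1/2}(\Omega_1-\Omega_2)\Omega_2^{-1/2}$. The linear terms cancel, and the bound follows. □
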